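\documentclass[aps, prx, 10pt, twocolumn]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{mathtools, amssymb, amsthm, bbm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\bav}[1]{\big\langle #1 \big\rangle}
\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\erg}{\mathcal{E}}
\newcommand{\DBu}{\mathcal{D}_{\mathrm{B}}}
\newcommand{\DTr}{\mathcal{D}_{\mathrm{Tr}}}
\newcommand{\DHS}{\mathcal{D}_{\mathrm{HS}}}
\newcommand{\opn}[1]{\Vert #1 \Vert_{\mathrm{op}}}
\newcommand{\hsn}[1]{\Vert #1 \Vert_2}

\begin{document}

\title{Continuity and concentration of ergotropy by elementary means}
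\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ergotropy is the largest average work that a unitary operation can draw from a quantum battery. For finite-dimensional batteries, Hovhannisyan, Simon, and Anders proved that it is Lipschitz continuous in the trace, Bures, and Hilbert--Schmidt distances, and that it concentrates under the Hilbert--Schmidt measure. We give short proofs of both results. The three continuity bounds, with their original constants, are three substitutions into one Cauchy--Schwarz inequality. The concentration bound follows, with better constants than the original, from Jensen's inequality and two Gaussian integrals, by applying the Maurey--Pisier rotation to the ergotropy of the unnormalized state. The proofs use no eigenvalue perturbation theory, no inequalities between distances, and no measure concentration theorem.
\end{abstract}

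\maketitle

\section{Introduction}
\label{sec:intro}

The ergotropy of a state is the largest amount by which a unitary can lower its mean energy \cite{Allahverdyan_2004}. It is the standard measure of the charge held by a quantum battery \cite{Alicki_2013, Campaioli_2024}, so one would like to know how much it can vary from state to state.

Hovhannisyan, Simon, and Anders \cite{HSA} answered this question in two stages. They first bounded the Lipschitz constants of ergotropy in three distances, using the Lidskii--Wielandt theorem to control the ordered eigenvalues, and the Fuchs--van de Graaf inequality \cite{Fuchs_1999} and a comparison of Schatten norms to move between distances. They then lifted the problem to the sphere of purifications by Uhlmann's theorem \cite{Uhlmann_1976} and obtained concentration from L\'evy's lemma. It has since become clear that ordered eigenvalues can be avoided. Schmolke, Hovhannisyan, and Aguilar \cite[Supplement, Lemma~1]{Schmolke_2026} proved continuity in the trace distance by working with the optimal unitaries, even for a restricted set of operations; see also Ref.~\cite[Lemma~S2]{Guarnieri_2026}. The simplest earlier route we know of combines their argument with the remaining steps of Ref.~\cite{HSA}.

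In this paper, we remove those remaining steps, for every Hamiltonian in finite dimension. The idea is to write the state as $AA^\dagger$, which makes ergotropy a maximum of quadratic forms in $A$. One Cauchy--Schwarz inequality then gives all the continuity bounds (Sec.~\ref{sec:continuity}). Moreover, a maximum of quadratic forms is defined for unnormalized $A$ and is homogeneous. Its fluctuations under the Hilbert--Schmidt measure can therefore be bounded by a direct Gaussian calculation, which needs neither L\'evy's lemma nor the continuity theorem (Sec.~\ref{sec:concentration}). The only result we quote in the proofs is the Gaussian description of that measure \cite{Zyczkowski_2001}, which may also serve as its definition.

The individual devices have earlier sources. Testing the optimal unitary of one state on another is the variational step mentioned above. Factoring $AA^\dagger - BB^\dagger$ through $A \pm B$ is a classical way of estimating trace norms (cf.\ Ref.~\cite{Holevo_1972}), and our use of the polar decomposition comes from the usual proof of Uhlmann's theorem \cite{Jozsa_1994}. A similar factorization, followed by concentration on the sphere, was applied to maxima of linear functionals of random states in Ref.~\cite[Sec.~9.5]{Lancien_2016}. The rotation of a Gaussian pair is due to Maurey and Pisier \cite{Pisier_1986}, and averaging out a Gaussian radius is standard. Our contribution is the shorter route to the results of Ref.~\cite{HSA} that these devices provide when combined.

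\section{Continuity of ergotropy}
\label{sec:continuity}

Fix a Hamiltonian $H$ on $\mathbb{C}^d$, with eigenvalues $E_0 \leq \cdots \leq E_{d-1}$ and spectral spread
\begin{align*}
    s \coloneqq \spr(H) = E_{d-1} - E_0.
\end{align*}
By definition, the ergotropy of a state $\rho$ is
\begin{align} \label{erg_def}
    \erg(\rho) = \max_U \tr(W_U \rho), \qquad W_U \coloneqq H - U^\dagger H U,
\end{align}
where $U$ runs over all unitaries. Both $H$ and $U^\dagger H U$ lie between $E_0 \id$ and $E_{d-1} \id$, and $W_{\id} = 0$. Hence
\begin{align} \label{W_bound}
    \opn{W_U} \leq s \qquad \text{and} \qquad 0 \leq \erg(\rho) \leq s.
\end{align}
The proofs use nothing else about ergotropy.

With $\Vert A \Vert_1 = \tr \sqrt{A^\dagger A}$ and $\hsn{A}^2 = \tr(A^\dagger A)$, the trace, Bures, and Hilbert--Schmidt distances are
\begin{align*}
    \DTr(\rho, \sigma) &= \tfrac{1}{2} \Vert \rho - \sigma \Vert_1,
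    \\
    \DBu(\rho, \sigma) &= \big(2 - 2 \Vert \sqrt{\rho} \sqrt{\sigma} \Vert_1\big)^{1/2},
    \\
    \DHS(\rho, \sigma) &= \hsn{\rho - \sigma}.
\end{align*}
The following is Theorem~1 of Ref.~\cite{HSA}. We prove it in Appendix~\ref{app:continuity}.

\begin{theorem} \label{thm:continuity}
For every Hamiltonian on $\mathbb{C}^d$ and all states $\rho$ and $\sigma$,
\begin{align} \label{three_bounds}
    |\erg(\rho) - \erg(\sigma)| \leq
    \begin{cases}
        2 s \, \DTr(\rho, \sigma), \\
        2 s \, \DBu(\rho, \sigma), \\
        \sqrt{d} \, s \, \DHS(\rho, \sigma).
    \end{cases}
\end{align}
\end{theorem}

For even $d$, there is a Hamiltonian for which all three constants are optimal. Take $H = sZ/2$ with $Z^2 = \id$ and $\tr Z = 0$, and let $\rho = \id/d$ and $\sigma = (\id + \epsilon Z)/d$ with $0 < \epsilon < 1$. Then $\erg(\rho) = 0$, while a unitary that reverses $Z$ extracts $s\epsilon$ from $\sigma$. The three distances are $\epsilon/2$, $\epsilon/2 + O(\epsilon^3)$, and $\epsilon/\sqrt{d}$, respectively.

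The proof of the theorem also contains Corollary~1.1 of Ref.~\cite{HSA}.

\begin{corollary} \label{cor:purified}
If $\ket{\psi}, \ket{\phi} \in \mathbb{C}^d \otimes \mathbb{C}^d$ are any purifications of $\rho$ and $\sigma$, then
\begin{align}
    |\erg(\rho) - \erg(\sigma)| \leq 2 s \, \hsn{\ket{\psi} - \ket{\phi}}.
\end{align}
\end{corollary}

\section{Concentration of ergotropy}
\label{sec:concentration}

Let $G$ be a Ginibre matrix, that is, a random complex $d \times d$ matrix with density $\pi^{-d^2} e^{-\hsn{G}^2}$. The Hilbert--Schmidt measure is the distribution of the state \cite{Zyczkowski_2001}
\begin{align} \label{ginibre}
    \rho_G = G G^\dagger / \hsn{G}^2.
\end{align}
We denote ensemble averages by $\av{\cdot}$. The next theorem is proven in Appendix~\ref{app:concentration}.

\begin{theorem} \label{thm:concentration}
Let $H$ be any Hamiltonian on $\mathbb{C}^d$ with $s > 0$, and let $\rho$ be drawn from the Hilbert--Schmidt measure. Then, for all $\ell > 0$,
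\begin{align} \label{concentration}
    \prob\big[ |\erg(\rho) - \av{\erg}| > \ell \big] \leq 2 \exp\Big( \! - \frac{d^2 \ell^2}{12 s^2} \Big).
\end{align}
\end{theorem}

In the excluded case $s = 0$, ergotropy vanishes identically.

Equation~\eqref{concentration} implies the concentration bound of Ref.~\cite[Eqs.~(17) and~(18)]{HSA}. There, the right-hand side is $3 e^{-\ell^2/\Upsilon^2}$, with
\begin{align*}
    \Upsilon^2 = \frac{25 \pi L^2}{2 d^2} \leq \frac{50 \pi s^2}{d^2},
\end{align*}
and $L$ is the Lipschitz constant of ergotropy on purifications. The explicit constant thus drops from $50\pi$ to $12$. The implication holds even with the exact value of $L$. Indeed, the lowest and highest eigenstates of $H$ have ergotropies $0$ and $s$ and orthogonal purifications, so $L \geq s/\sqrt{2}$ and $\Upsilon^2 \geq 25 \pi s^2/(4 d^2) > 12 s^2/d^2$.

The rotation used in Appendix~\ref{app:concentration} also appears in textbook proofs of L\'evy's lemma \cite[Chap.~7]{Watrous_2018}, where it requires considerable preparation. The function is extended off the sphere, the Lipschitz constant of the extension is estimated, the extension is smoothed, and the length of the Gaussian vector is controlled by a separate tail bound. All four steps disappear here. The quadratic forms are already defined off the sphere, their derivatives are explicit, and homogeneity lets us replace $\hsn{G}^2$ by its mean $d^2$ through Jensen's inequality.

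\section{Implications for many-body systems}
\label{sec:manybody}

Consider, as in Ref.~\cite{HSA}, a battery of $N$ components with $d \geq e^{\kappa N}$. Suppose that $H$ has one term of norm at most $\mathfrak{h}$ for each nonempty set of at most $r$ components, where $\kappa, \mathfrak{h} > 0$ and $r$ do not depend on $N$. There are at most $N^r$ such sets, so $s \leq 2 \mathfrak{h} N^r$. Under the Hilbert--Schmidt measure, Theorem~\ref{thm:concentration} gives
\begin{align}
    \prob\big[ |\erg(\rho) - \av{\erg}| > \ell \big] \leq 2 \exp\Big( \! - \frac{e^{2 \kappa N} \ell^2}{48 \, \mathfrak{h}^2 N^{2r}} \Big).
\end{align}
This recovers the many-body concentration result of Ref.~\cite{HSA}: the distribution of ergotropy has width $O(\mathfrak{h} N^r e^{-\kappa N})$, whatever the range of the interactions.

\section{Discussion and outlook}

Both theorems rest only on Eqs.~\eqref{erg_def} and~\eqref{W_bound}. Their proofs therefore apply unchanged when $U$ is restricted to a closed set of unitaries containing the identity, as it is for local ergotropy \cite{Salvia_2023} and its parallel version \cite{Schmolke_2026}.

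The elementary argument loses only a constant factor against heavier tools. Combining Corollary~\ref{cor:purified} with the optimal form of L\'evy's lemma \cite[Theorem~3]{Aubrun_2024}, which is based on spherical isoperimetry, would replace $12$ by $4$ in Eq.~\eqref{concentration} and remove the prefactor.

We have not revisited the concentration of entropy, which goes back to Ref.~\cite{Hayden_2006}, or the numerical findings of Ref.~\cite{HSA} on the average ergotropy, work fluctuations, and the Bures measure. It would be interesting to find an equally short concentration argument for that measure.

\appendix

\section{Lipschitz continuity from one inequality}
\label{app:continuity}

Here we prove Theorem~\ref{thm:continuity} and Corollary~\ref{cor:purified}. Let $X$ and $Y$ be any matrices such that
\begin{align} \label{factorization}
    \Delta \coloneqq \rho - \sigma = \tfrac{1}{2} \big( X Y^\dagger + Y X^\dagger \big).
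\end{align}
If $W = W_U$ attains the maximum in Eq.~\eqref{erg_def} for $\rho$, then
\begin{align*}
    \erg(\rho) - \erg(\sigma) \leq \tr(W \Delta) = \re \tr(Y^\dagger W X).
\end{align*}
Exchanging $\rho$ and $\sigma$ amounts to replacing $X$ by $-X$. The Cauchy--Schwarz inequality and Eq.~\eqref{W_bound} thus give
\begin{align} \label{master}
    |\erg(\rho) - \erg(\sigma)| \leq s \, \hsn{X} \hsn{Y}.
\end{align}
It remains to choose $X$ and $Y$.

\textit{Hilbert--Schmidt distance.} Take $X = \Delta$ and $Y = \id$. Then $\hsn{X} \hsn{Y} = \sqrt{d} \, \DHS(\rho, \sigma)$.

\textit{Trace distance.} Take $Y = |\Delta|^{1/2}$ and $X = \sgn(\Delta) Y$. Then $\hsn{X} \hsn{Y} = \tr |\Delta| = 2 \DTr(\rho, \sigma)$.

\textit{Bures distance.} If $\rho = A A^\dagger$ and $\sigma = B B^\dagger$, then $X = A - B$ and $Y = A + B$ satisfy Eq.~\eqref{factorization}. Since $\hsn{A} = \hsn{B} = 1$,
\begin{align} \label{amplitudes}
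    \hsn{X} \hsn{Y} \leq 2 \hsn{A - B}.
\end{align}
Write $\sqrt{\rho} \sqrt{\sigma} = P V$ with $P \geq 0$ and $V$ unitary, and take $A = \sqrt{\rho}$ and $B = \sqrt{\sigma} V^\dagger$. Then $A^\dagger B = P$, so $\hsn{A - B}^2 = 2 - 2 \tr P = \DBu(\rho, \sigma)^2$. This proves the theorem.

The corollary is Eqs.~\eqref{master} and~\eqref{amplitudes} with $A$ and $B$ defined by $\ket{\psi} = \sum_{ij} A_{ij} \ket{i} \ket{j}$ and $\ket{\phi} = \sum_{ij} B_{ij} \ket{i} \ket{j}$. \qed

\section{Concentration from one rotation}
\label{app:concentration}

Here we prove Theorem~\ref{thm:concentration}. We first show that $f = \erg$ satisfies
\begin{align} \label{mgf}
    \bav{ e^{\lambda d^2 [f(\rho_G) - \av{f}]} } \leq \big( 1 - \pi^2 \lambda^2 s^2 / 4 \big)^{-d^2}
\end{align}
for all real $\lambda$ with $\pi |\lambda| s < 2$. It suffices to treat $f(\rho) = \max_j \tr(W_j \rho)$ for a finite list of operators $W_j = W_{U_j}$. Indeed, as the list exhausts a dense sequence of unitaries, $f \to \erg$ pointwise with $|f| \leq s$, so Eq.~\eqref{mgf} passes to the limit. Define
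\begin{align} \label{Phi}
    \Phi(G) \coloneqq \max_j \tr(G^\dagger W_j G) = \hsn{G}^2 \, f(\rho_G),
\end{align}
and let $W(G)$ be the first $W_j$ attaining this maximum.

Let $K$ be an independent copy of $G$, and rotate one into the other:
\begin{align*}
    G_\theta = G \sin\theta + K \cos\theta, \quad K_\theta = G \cos\theta - K \sin\theta.
\end{align*}
This change of variables is orthogonal, so $(G_\theta, K_\theta)$ is distributed as $(G, K)$ for every $\theta$. As a function of $\theta \in [0, \pi/2]$, $\Phi(G_\theta)$ is a maximum of finitely many trigonometric polynomials. Any two of them either coincide or meet finitely often, so $W(G_\theta)$ is piecewise constant. Since $\partial_\theta G_\theta = K_\theta$, integrating the derivative gives
\begin{align} \label{path}
    \Phi(G) - \Phi(K) = \int_0^{\pi/2} \! 2 \re \tr\big[ K_\theta^\dagger W(G_\theta) G_\theta \big] \, \mathrm{d}\theta.
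\end{align}
Now,
\begin{align}
    \bav{ e^{\lambda d^2 [f(\rho_G) - \av{f}]} }
    &\leq \bav{ e^{\lambda [\Phi(G) - \Phi(K)]} } \label{step1}
    \\
    &\leq \bav{ e^{\pi \lambda \re \tr[K^\dagger W(G) G]} } \label{step2}
    \\
    &= \bav{ e^{\pi^2 \lambda^2 \hsn{W(G) G}^2 / 4} } \label{step3}
    \\
    &\leq \big( 1 - \pi^2 \lambda^2 s^2 / 4 \big)^{-d^2}. \label{step4}
\end{align}
Line~\eqref{step1} is Jensen's inequality at fixed $\rho_G$. The density of $G$ is radial, so $\hsn{G}^2$ is independent of $\rho_G$, and its mean is $d^2$. By Eq.~\eqref{Phi}, the conditional mean of $\Phi(G) - \Phi(K)$ is therefore $d^2 [f(\rho_G) - \av{f}]$. Line~\eqref{step2} is Jensen's inequality for the uniform average over $\theta$ in Eq.~\eqref{path}, after which every $\theta$ contributes the same expectation. Line~\eqref{step3} integrates out $K$, using $\av{e^{\re \tr(K^\dagger M)}} = e^{\hsn{M}^2/4}$ for fixed $M$. Line~\eqref{step4} uses $\hsn{W(G) G} \leq s \hsn{G}$ and $\av{e^{a \hsn{G}^2}} = (1 - a)^{-d^2}$ for $a < 1$. This proves Eq.~\eqref{mgf}.

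Finally, put $u = \ell/s$. We may assume that $u < 1$, since otherwise the probability in Eq.~\eqref{concentration} is zero by Eq.~\eqref{W_bound}. Apply Markov's inequality to Eq.~\eqref{mgf} with $\lambda = \pm u/(5s)$. Because $\pi^2 < 10$ and $(1 - u^2/10)^{-1} \leq 1 + u^2/9 \leq e^{u^2/9}$, each of the two tails has probability at most
\begin{align*}
    e^{-d^2 u^2/5} \, e^{d^2 u^2/9} \leq e^{-d^2 u^2/12}.
\end{align*}
Adding them gives Eq.~\eqref{concentration}. \qed

\end{document}
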